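# An integrability condition under which marginals determine a log density ANOVA model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lin & Jeon (2004) proved that the $r$ dimensional marginals determine a density in the log density smoothing spline ANOVA model of order $r$. We study the same question on $[0,1]^d$ when the components are only measurable and the density may vanish. Let $p$ be a density in this larger model, of order $r\ge2$, that is bounded away from zero and infinity. We show that a density $q$ in the model with the same marginals equals $p$ whenever $q\in L^t$ with $t=\max\{1,\lfloor (r-1)/2\rfloor\}$. This follows from a Hellinger inequality whose constant depends only on $d$ and the bounds on $p$. For $r\ge5$ and $d\ge r+2$ we construct two different densities in the larger model with exactly the same marginals. One is uniformly close to $1$, and the other lies in $L^t$ for all $t<\lfloor(r+1)/3\rfloor$. In these dimensions the required exponent therefore grows linearly with $r$, and ours is the best possible for $r=5,6,8$.

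## 1. INTRODUCTION

The log density ANOVA model of order $r$ represents a density on $[0,1]^d$ as

$$\log p(x)=\sum_{|S|\le r}\eta_S(x_S),\qquad x_S=(x_j)_{j\in S}.\tag{1.1}$$

It is natural to read (1.1) as saying that the $r$ dimensional marginals carry all the information about $p$. Lin & Jeon (2004, Theorem 3.1) justified this for components in tensor product Sobolev spaces: two such densities with equal $r$ dimensional marginals coincide. The conclusion also holds when the components of both densities are integrable with respect to the common marginals (Csiszár (1975)). Both arguments integrate (1.1) term by term. For general components this step is unavailable, since the expectation of a sum of non-integrable variables need not be determined by their individual laws (Simons (1977)).

Several quantitative results are known. Daskalakis & Pan (2017) bounded the Hellinger distance between Bayesian networks on a common graph by distances between marginals. This covers decomposable models, but not the order $r$ model with $2\le r<d$. The bounds of Ding, Daskalakis & Feizi (2021) in terms of the clique marginals of Markov random fields assume a finite state space or Lipschitz log ratios of the factors. Straszak & Vishnoi (2019) proved stability of discrete maximum entropy distributions, with constants depending on the number of constraints. For marginals that do not overlap, see Carlier & Laborde (2020) and Nutz & Wiesel (2023).

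In this paper one density is bounded above and below, and the only condition on the other is a moment condition on the density itself. Its components need not be integrable, and it need not be positive. We prove uniqueness and stability under this condition. We also show that from order five on, in dimension $d\ge r+2$, uniqueness is false without a condition of this kind.

Section 2 describes the model and the notation. Section 3 contains the main results. Section 4 treats general ANOVA structures and lists the cases left open.

## 2. ANOVA MODELS WITH MEASURABLE COMPONENTS

Let $\mathcal S$ be a nonempty family of subsets of $\{1,\dots,d\}$. Let $\mathcal M(\mathcal S)$ be the set of probability densities $\prod_{S\in\mathcal S}\psi_S(x_S)$ on $[0,1]^d$, where the $\psi_S$ are measurable with values in $[0,\infty)$. When $\mathcal S$ consists of all sets of size $r$ we write $\mathcal M_r$. The smoothing spline model of order $r$ is contained in $\mathcal M_r$, and its members are bounded away from zero and infinity.

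Write $\mu$ for the underlying product probability measure, and $g_T$ for the integral of $g$ over the variables outside $T$. For nonnegative functions put $h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, and for two densities put

$$\varepsilon^2=\sum_{S\in\mathcal S}h^2(p_S,q_S).$$

A *face* is a value $x_T$, where $T$ is contained in a member of $\mathcal S$. Its *subfaces* are the $x_U$ with $U\subseteq T$, including $U=\emptyset$ and $U=T$. We use Markov's inequality in the form

$$\mu(g_U>c\mid x_T)\le g_{U\cap T}(x)/c,\qquad g\ge0.\tag{2.1}$$

The ANOVA projection is $Pg=\sum_T\sum_{U\subseteq T}(-1)^{|T\setminus U|}g_U$, where $T$ ranges over the subsets of members of $\mathcal S$. It has at most $3^d$ terms, and $(Pg)_S=g_S$ for $S\in\mathcal S$.

Fix $B\ge1$. A *finite pair* consists of two positive densities $p,q$ on a product of $d$ finite sets with uniform measure, such that $1/B\le p\le B$ and $\log(q/p)$ is a sum of functions of $x_S$, $S\in\mathcal S$.

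Any $p,q\in\mathcal M(\mathcal S)$ with $1/B\le p\le B$ form an $L^1$ limit of finite pairs, viewed as step functions. Indeed, the factors of $p$ are positive almost everywhere, so $q=p\prod\phi_S$. Truncate the $\phi_S$ and use monotone convergence. Then approximate the truncated factors by uniformly bounded positive dyadic step functions, replace $p$ by its dyadic averages, and normalize $q$. Both sides of (3.1) below are continuous in $L^1$, so it suffices to prove it for finite pairs.

## 3. WHEN THE MARGINALS DETERMINE THE DENSITY

The first lemma corrects marginals without using points outside a given set. It adapts the perturbation method used for fractional decompositions of dense graphs; see Bowditch & Dukes (2019).

LEMMA 3.1. *Let $\mu$ be a positive product probability on a finite product space, and let $\gamma\le9^{-d}/4$. Let $K$ be a set and $e$ a function. Suppose that each $x_S$, $S\in\mathcal S$, satisfies either $\mu(K\mid x_S)=e_S(x_S)=0$ or $\mu(K^c\mid x_S)\le\gamma$. Then there is a function $\varphi$, vanishing outside $K$, with $\varphi_S=e_S$ for $S\in\mathcal S$ and*

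$$\|\varphi\|_t\le2\cdot3^d\max_{S\in\mathcal S}\|e_S\|_t,\qquad t=2,\infty.$$

*Proof.* Put $|e|_t=\max_S\|e_S\|_t$ and $Re=1_{K^c}Pe$. Then $(Re)_S=e_S-(1_KPe)_S$ vanishes where $\mu(K\mid x_S)=0$, so $Re$ also satisfies the hypothesis. Elsewhere, the Cauchy–Schwarz inequality gives $(Re)_S^2\le\gamma\{(Pe)^2\}_S$. Hence $|Re|_t\le\sqrt\gamma\,3^d|e|_t\le|e|_t/2$. Take $\varphi=\sum_{j\ge0}1_KPR^je$, whose marginals telescope to $e_S$. $\square$

From here through the proof of Theorem 3.1, $C$ denotes constants depending only on $d$ and $B$.

LEMMA 3.2. *Let $p,q$ be a finite pair, let $0\le a\le q$, and let $\beta\ge0$ vanish on a set $K$. Suppose that each $x_S$, $S\in\mathcal S$, satisfies one of the following:*

(i) *$\mu(K\mid x_S)=0$ and $\beta_S=a_S$;*

(ii) *$\mu(K^c\mid x_S)$, $\beta_S$ and $|a_S-p_S|$ are all at most $\gamma$.*

*If $\gamma$ is sufficiently small in terms of $d$ and $B$, then*

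$$h^2(p,q)\le C\Delta,\qquad \Delta=\varepsilon^2+\int(q-a)+\mu(K^c)+\int\beta^2 .$$

*Proof.* Let $e=a-\beta-p1_K$. In case (i), $e_S=0$. In case (ii), $|e_S|\le C\gamma$ and $(a_S-p_S)^2\le C(\sqrt{a_S}-\sqrt{p_S})^2$. Since $h^2(a_S,q_S)\le\int(q-a)$, we get $\|e_S\|_2^2\le C\Delta$.

Take $\varphi$ from Lemma 3.1 and put $b=\beta+p1_K+\varphi$. For small $\gamma$ this is nonnegative. It has the marginals of $a$, and $\|b-p\|_2^2\le C\Delta$.

Let $f=\log(q/p)$ and $I(g)=\int\{g\log(g/p)-g+p\}$. Using $a\le q$, equality of marginals, and the inequality $bf\le b\log(b/p)-b+pe^f$, we obtain

$$I(a)\le\int(af-a+p)=\int(bf-a+p)\le I(b)+\int(q-a).$$

The lemma follows from $h^2(a,p)\le I(a)$, $I(b)\le\int(b-p)^2/p$ and $h^2(a,q)\le\int(q-a)$. $\square$

Define $\kappa(r)=\max\{0,\lfloor(r-3)/2\rfloor\}$.

THEOREM 3.1. *Let $2\le r<d$, and let $p,q\in\mathcal M_r$ with $1/B\le p\le B$. There is a constant $C$, depending only on $d$ and $B$, such that for every $M\ge1$*

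$$h^2(p,q)\le CM^{\kappa(r)}\Big\{\varepsilon^2+\int(q-M)_+\Big\}.\tag{3.1}$$

*In particular, if $q\in L^{\kappa(r)+1}$ and $p,q$ have the same $r$ dimensional marginals, then $p=q$ almost everywhere.*

The last assertion contains Theorem 3.1 of Lin & Jeon (2004) for these orders.

*Proof.* The last assertion follows from (3.1), because $M^{\kappa}\int(q-M)_+\le\int_{q>M}q^{\kappa+1}\to0$ with $\kappa=\kappa(r)$.

To prove (3.1) for a finite pair, we (i) delete mass from $q$ to obtain $a$, (ii) bound the deleted mass, and (iii) construct $K$ and $\beta$ for Lemma 3.2. Faces of sizes $r$ and $r-1$ are called *top faces* and *ridges*.

Let $\delta>0$ be sufficiently small in terms of $d$ and $B$. Constants $C$ do not depend on $\delta$, while constants $C'$ may. Put

$$\tau=\delta^{2r+3},\qquad\sigma=\tau\delta^3,\qquad\rho=\sigma^{r+2},\qquad\tau_k=\tau\rho^{\,r-2-k}M^{-\kappa(r-k)}\quad(0\le k\le r-2).$$

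*(i) The deletion procedure.* Let $N$ be the set of points having a top face with $|q_S-p_S|>\delta$. Put $D_0=N\cup\{q>2M\}$ and $q^\circ=q1_{D_0^c}$. Then $q^\circ\le2M$, and $q^\circ_T\le2B$ for $|T|\le r$. Where $|q_S-p_S|>\delta$ we have $1+q_S\le C'(\sqrt{q_S}-\sqrt{p_S})^2$. Therefore

$$m_0:=\mu(N)+\int_{D_0}q\le C'\varepsilon^2+2\int(q-M)_+.\tag{3.2}$$

Given $D\supseteq D_0$, let $v=1_N+q1_D$. A face $x_U$ with $|U|\le r-2$ is *frozen* if $v_U>\tau_{|U|}$. Let $G$ be the set of points with a frozen face of size $r-2$, and $G'$ the set of points with a smaller frozen face. Define

$$u=q^\circ1_G,\qquad w=q^\circ1_{G'},\qquad y=v+u,\qquad z=y+w,\qquad a=q1_{(D\cup G\cup G')^c}.$$

Then $a\le q^\circ$ and $q-a\le z$. As $D$ grows, $v,u,w$ increase and $a$ decreases. With $m=\int v$, Markov's inequality gives

$$\int y\le Cm/\tau,\qquad\int z\le Cm/\tau_0.\tag{3.3}$$

On a top face either $|q_S-p_S|\le\delta$ or $z_S\ge1$. In both cases $p_S-a_S\le\delta+Bz_S$. Integrating, we find that every face satisfies

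$$a_T\ge1/B-\delta-Bz_T.\tag{3.4}$$

Call $x_T$ *live* if $a_T>0$. A live face has no frozen subface. We claim that on live faces

$$w_T\le C\rho\quad(|T|\le r-1),\qquad u_T\le C\rho,\ \ z_T\le2\tau\quad(|T|\le r-2).\tag{3.5}$$

Consider the contribution of frozen faces $x_U$, for a fixed $U$. It is zero if $U\subseteq T$. Otherwise put $j=|U\cap T|<k=|U|$. By (2.1), the conditional probability that $x_U$ is frozen is at most $\tau_j/\tau_k\le\rho$.

If $|T\cup U|\le r$, the bound $q^\circ_{T\cup U}\le2B$ shows that the contribution is at most $2B\rho$. If not, then $k-j\ge r+1-|T|$. For $w$ this means $k\le r-3$ and $k-j\ge2$. For $u$ it means $k=r-2$ and $k-j\ge3$. In either case $\kappa(r-j)>\kappa(r-k)$, so $\tau_j/\tau_k\le\rho/M$, and we use $q^\circ\le2M$. Finally $z_T\le\tau+C\rho\le2\tau$ for $|T|\le r-2$. This proves (3.5).

Call a face *heavy* if $z_T>\delta^{r+1-|T|}$. For a ridge $x_T$ put $s=a_T(x_T)/(2B)\le1$. Starting from $D=D_0$, repeat the following step as long as possible. Choose a live top face $x_S$ containing a heavy ridge $x_T$ such that

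$$s<\sigma,\quad\text{or}\quad z_V>\delta^{r+1-|V|}s^r\ \text{ for some }V\subset S\text{ with }T\not\subseteq V,\tag{3.6}$$

and add to $D$ all points extending $x_S$ at which $a>0$.

The procedure stops because the space is finite. Each top face is chosen at most once, and choosing it increases $\int v$ by $a_S(x_S)\mu(x_S)\le2B\mu(x_S)$.

*(ii) The bound $\int v\le2m_0$ holds throughout.* Consider any initial sequence of steps. Let bars denote functions just before the last of these steps, and let $m=\int\bar v$. We show that all the steps together, including the last, add at most $C\delta m\le m/2$ to $\int v$. The assertion then follows by induction.

We need a counting bound. Fix sets $T,V\subset S$ with $|T|=r-1$ and $T\not\subseteq V$. Let $g,g'\in\{u,v,y\}$, and suppose that the marginals of $g$ are always at most $\gamma$ on live faces of size $r-2$. Then

$$\mu\{x_S:\ x_S\text{ is chosen at a time when }g_T>c,\ g'_V>c'\}\le\frac\gamma c\cdot\frac{\int\bar g'}{c'}.\tag{3.7}$$

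To see this, take $i\in T\setminus V$ and fix $x_{S\setminus i}$. Consider the last time at which the event occurs for some $x_i$. At that time $x_{T\setminus i}$ is live, and by monotonicity $g_T>c$ for all the $x_i$ concerned. These $x_i$ thus have measure at most $\gamma/c$. Also $x_{S\setminus i}$ must satisfy $\bar g'_V>c'$, which gives (3.7).

Assign each step to the first of the following cases that applies when it is made. The number of choices of index sets $S,T,V$ is at most $C$.

(a) $s<\sigma$. All such steps at a given ridge remove mass at most $2B\sigma\mu(x_T)$. By (3.5), every ridge used in a step has $y_T>\delta^2/2$. By (3.3), the total is at most $C\sigma m/(\tau\delta^2)=C\delta m$.

(b) $s<\delta$ and $v_T>1/(4B^2)$. In the same way, the total is at most $C\delta m$.

In the remaining cases $s\ge\sigma$. Thus (3.6) supplies a set $V$, and (3.5) gives $y_V>\delta^{r+1-|V|}s^r/2$.

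(c) $u_T>\delta^2/4$. Apply (3.7) with $g=u$ and $g'=y$. The total is at most

$$C\,\frac{\rho}{\delta^2}\cdot\frac{m}{\tau\delta^{r+1}\sigma^r}\le C\delta m.$$

(d) All other steps. Here $u_T\le\delta^2/4$, so $v_T>\delta^2/4$. Moreover $s\ge\delta$. Otherwise, since (b) fails, $z_T\le1/(4B^2)+\delta^2$, and (3.4) gives $s\ge1/(4B^2)>\delta$, a contradiction.

Hence $z_V>\delta^{2r+1}>2\tau$. By (3.5), $x_V$ is a ridge, and so $y_V>\delta^{r+2}/2$. Apply (3.7) with $T$ and $V$ interchanged, $g=y$, $\gamma=2\tau$ and $g'=v$. The total is at most $C\tau m/\delta^{r+4}\le C\delta m$.

*(iii) Construction of $K$ and $\beta$.* We now use the final value of $D$. Call a face *good* if it has no heavy subface, and let $K$ be the set of points with no heavy face. For a good top face, (2.1) and $z_S\le\delta<1$ give

$$\mu(K^c\mid x_S)\le C\delta,\qquad|a_S-p_S|\le2\delta.\tag{3.8}$$

For every other top face, $\mu(K\mid x_S)=0$.

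By (3.5), a live top face has no heavy subface of size at most $r-2$. Since (3.6) now fails, it contains at most one heavy ridge. If it is not good, then either it is its own only heavy subface, or it contains exactly one heavy ridge. We define $\beta$ as a sum of pieces of two corresponding kinds.

First let $x_S$ be live and its own only heavy subface. By (2.1), a fraction at least $1-C\delta\ge1/2$ of its extensions have no other heavy face. Spread the mass $a_S(x_S)$ uniformly on these extensions. All their other top faces are good. These pieces have disjoint supports and their sum is at most $4B1_{K^c}$. By (3.8), its marginal on any good top face is at most $C\delta$.

Next let $x_T$ be a live heavy ridge. For $j\notin T$ put $\pi_j=a_{T\cup j}/a_T\le1/s$, and let $\Pi$ be the product measure with these densities, restricted to its support. Let $K_T$ be the set of extensions of $x_T$ in which every heavy face contains $x_T$.

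Suppose $\pi_j(x_j)>0$, so that $x_S$ is live for $S=T\cup j$. Let $|U|\le r$ with $T\not\subseteq U$. If $U\subset S$, then $x_U$ is not heavy, because (3.6) fails. Otherwise, with $V=U\cap S$, the same fact and (2.1) give

$$\Pi(x_U\text{ is heavy}\mid x_j)\le s^{-r}z_V/\delta^{r+1-|U|}\le\delta.$$

Hence $\Pi(K_T^c\mid x_j)\le C\delta$. Apply Lemma 3.1 to $\Pi$, its one dimensional marginals, and $e=1_{K_T^c}$. The function $g=1_{K_T}+\varphi$ takes values in $[0,2]$, vanishes outside $K_T$, and has conditional mean $1$ given each $x_j$.

The piece attached to $x_T$ is $a_T\,g\prod_j\pi_j$. It has the marginals of $a$ on the top faces containing $x_T$, and all other top faces of points in its support are good.

We bound the marginal of these pieces on a good top face $x_{S'}$. Only $T\not\subset S'$ can contribute. Fix such a $T$ and put $V=T\cap S'$, so that $|V|\le r-2$. After the variables outside $T\cup S'$ are integrated out, a piece is at most $4Bs^{-r}\le4B\delta^{r+1-|V|}/z_V$. Given $x_V$, the ridge $x_T$ is heavy with probability at most $z_V/\delta^2$. The contribution is therefore at most $4B\delta$, and it is zero if $z_V=0$.

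Thus $\beta_S=a_S$ on the top faces that are not good, and $\beta_S\le C\delta$ on the good ones. Also $\beta\le C\sigma^{-d}1_{K^c}$. Lemma 3.2 applies with $\gamma=C\delta$. Since $\mu(K^c)\le C'\int z$, we obtain from (3.3) and part (ii)

$$h^2(p,q)\le C'\Big(\varepsilon^2+\int z\Big)\le C'\big(\varepsilon^2+M^{\kappa(r)}m_0\big).$$

Together with (3.2), this proves (3.1). $\square$

The next theorem shows that the moment condition cannot be removed.

THEOREM 3.2. *Let $r\ge5$, $d\ge r+2$ and $0<\theta<1$. There exist $p,q\in\mathcal M_r$, positive almost everywhere and with the same $r$ dimensional marginals, such that $\|p-1\|_\infty\le\theta$, while $q$ is essentially unbounded and belongs to $L^t$ for every $t<\lfloor(r+1)/3\rfloor$.*

The construction uses the fact that the square of an additive function has only two way interactions. Gladkov, Kolesnikov & Zimin (2022) used this fact to obtain singular measures determined by their bivariate marginals.

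*Proof.* Put $k=\lfloor(r-2)/3\rfloor\ge1$. For large $n$ we construct a positive, essentially unbounded $q\in\mathcal M_r$ that lies in $L^t$ for $t<k+1$ and satisfies

$$\|q_S-1\|_\infty=O(1/n),\qquad|S|=r.\tag{3.9}$$

This suffices. The map $\phi\mapsto Pe^\phi$ on the Banach space $PL^\infty$ is smooth, sends $0$ to $1$, and has the identity as its derivative at $0$. By (3.9) and the inverse function theorem, $Pe^\phi=Pq$ for some $\phi\in PL^\infty$ with $\|\phi\|_\infty=O(1/n)$. Then $p=e^\phi$ has the marginals of $q$.

It is also enough to treat $r=3k+2$ and $d=3k+4$. Adding independent uniform variables raises $d$. To raise both $r$ and $d$ by one, replace $q(x)$ by $q(x-\chi(x_0)\bmod1)$, where $\chi:[0,1]\to[0,1]^d$ is measure preserving. Marginals that omit $x_0$ are then uniform, and the others are translates of marginals of $q$. Both operations preserve all the required properties.

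Group the variables into blocks $\alpha_0,\dots,\alpha_k$ of three each, and put $\omega=\operatorname{sign}(x_d-1/2)$ for the remaining variable.

*(i) A triangulation.* Take the barycentric subdivision of the tiling of $\mathbb R^k$ by cubes with vertices in $(2\mathbb Z)^k$. Its vertex set is $\mathbb Z^k$. Give a vertex $v$ the colour $b(v)$, the number of its odd coordinates. Each $k$-simplex $Z$ has one vertex of each colour $0,\dots,k$. Each facet lies in exactly two simplices, which are mirror images in that facet. Let $\operatorname{sgn}Z$ be the orientation of the vertices of $Z$ listed by colour. Adjacent simplices have opposite signs.

List the simplices in order of the distance of their barycentres from the origin, breaking ties arbitrarily. Every simplex has a later neighbour. Indeed, the origin lies strictly on the inner side of at least one of its facets, and reflection in that facet increases the distance.

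Put $n_v=\lceil c(1+1/n)^{\|v\|_\infty}\rceil$ and $N_v=nn_v$, where $c\ge n$ is so large that $\sum_v1/n_v\le1/4$. Then $\sum_v1/N_v=O(1/n)$. Let $N_Z$ be the value of $N_v$ at the vertex of $Z$ of colour $0$. Then $N_Z/N_v=1+O(1/n)$ for all $v\in Z$.

*(ii) Disjoint subsets of a block.* Choose integers $o_v$ such that the intervals $J_v=[o_v/n_v,(o_v+3)/n_v)$ are disjoint subsets of $[0,1)$. This can be done successively, since each choice uses length at most $4/n_v$. Define

$$X_v(\xi)=n_v\lfloor n\xi\rfloor+\{(\lfloor N_v\xi\rfloor-o_v-1)\bmod n_v\}.$$

For uniform $\xi$ this is uniform on $\{0,\dots,N_v-1\}$, and $|X_v(\xi)/N_v-\xi|\le1/n$. Writing $\alpha_{b(v)}=(\xi_1,\xi_2,\xi_3)$, put

$$\ell_v=\frac{2\{X_v(\xi_1)+\lfloor N_v\xi_2\rfloor+\lfloor N_v\xi_3\rfloor+1\}}{N_v}-3,\qquad E_v=\{\ell_v=\pm1\}.$$

The function $\ell_v$ is bounded and additive. The set $E_v$ is the event that the integer in braces is divisible by $N_v$. On it, $n(\xi_1+\xi_2+\xi_3)\bmod1$ lies in $J_v$. Hence the sets $E_v$ of a given colour are disjoint. Counting solutions gives, for $i\ne j$,

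$$\mu(E_v\mid\xi_i,\xi_j)=\frac1{N_v},\qquad\mu(\ell_v=\pm1\mid\xi_i)=\frac{1\pm(2\xi_i-1)+O(1/n)}{2N_v}.\tag{3.10}$$

*(iii) The density.* For a facet $F$ and a simplex $Z$ define

$$W_F=\bigcap_{v\in F}E_v,\qquad Q_Z=\bigcap_{v\in Z}E_v\cap\Big\{\omega=\operatorname{sgn}Z\prod_{v\in Z}\ell_v\Big\}.$$

Every point lies in at most $k+1$ sets $W_F$. The sets $Q_Z$ are disjoint, and a point of $Q_Z$ lies in $W_F$ exactly when $F$ is a facet of $Z$.

Let $Z=F\cup\{v\}$ be the earlier and $Z'=F\cup\{v'\}$ the later simplex containing $F$, and put

$$L_F=\ell_v-\omega\operatorname{sgn}Z\prod_{u\in F}\ell_u.$$

Within $W_F$, this function vanishes exactly on $Q_Z$, and elsewhere $|L_F|\ge2/N_v$. On $Q_{Z'}$ it equals $\ell_v+\ell_{v'}$.

Call a finite sum of bounded functions of two variables *pairwise*. Set

$$f=\sum_F1_{W_F}(A_F-\lambda_FL_F^2),$$

with pairwise functions $A_F$ and positive constants $\lambda_F$ to be chosen. After expansion, each term involves the $3k$ variables defining $W_F$ and at most two more. The sets $W_F$ omitting a given colour are disjoint. Therefore $f$ is a finite sum of finite measurable functions of $3k+2$ variables.

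We choose $A_F$ and $\lambda_F$ by going through the list of simplices. When $Z$ is reached, the choices have been made for the facets that it shares with earlier simplices. Their total contribution to $f$ agrees on $Q_Z$ with a pairwise function $H$, because each $(\ell_v+\ell_{v'})^2$ is pairwise. At least one facet of $Z$ remains. Put $A_F=\log N_Z-H$ for one remaining facet, and $A_F=0$ for any others. For each of these take $\lambda_F$ so large that $A_F-\lambda_FL_F^2\le-n$ on $W_F\setminus Q_Z$.

Then $f=\log N_Z$ on $Q_Z$, $f=0$ outside $W=\bigcup_FW_F$, and $f\le-n$ everywhere else. Thus, uniformly,

$$e^f=q^*+O(e^{-n}),\qquad q^*=1_{W^c}+\sum_ZN_Z1_{Q_Z}.$$

The measure of $Q_Z$ is of order $N_Z^{-k-1}$. The numbers $N_Z$ grow exponentially with distance from the origin, while the number of simplices grows polynomially. Hence $e^f$ is essentially unbounded and lies in $L^t$ for $t<k+1$.

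*(iv) The marginals.* An $r$ dimensional marginal integrates out two variables.

Suppose first that they belong to two different blocks. Membership in $W$ requires one of these blocks to lie in some $E_v$. By (3.10), this has conditional probability $O(1/n)$. The sets $Q_Z$ contribute $O(\sum_Z1/N_Z)=O(1/n)$. So the marginal of $q^*$ is $1+O(1/n)$.

Otherwise all blocks except one, say $\alpha_b$, are fixed. If their values lie in no $W_F$ with $F$ omitting the colour $b$, then no $Q_Z$ contributes, and $W$ again has conditional probability $O(1/n)$.

If they lie in such a $W_F$, only the two simplices containing $F$ contribute. When $x_d$ and one variable of $\alpha_b$ are integrated out, each contributes $1/2+O(1/n)$. When two variables of $\alpha_b$ are integrated out, the two simplices require opposite values of $\ell_v$ and $\ell_{v'}$. By (3.10) they contribute

$$\tfrac12\{1+(2\xi_i-1)\}+\tfrac12\{1-(2\xi_i-1)\}+O(1/n)=1+O(1/n).$$

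Hence $q=e^f/\int e^f$ satisfies (3.9). $\square$

## 4. DISCUSSIONS

The proof of Theorem 3.1 uses all marginals of dimension $r$. For a general ANOVA structure, a shorter argument gives a larger exponent.

THEOREM 4.1. *Let the members of $\mathcal S$ have size at most $r$, and let $p,q\in\mathcal M(\mathcal S)$ with $1/B\le p\le B$. Then (3.1) holds with $M^r$ in place of $M^{\kappa(r)}$. In particular, if $q\in L^{r+1}$ and $p_S=q_S$ for all $S\in\mathcal S$, then $p=q$ almost everywhere.*

*Proof.* Take a finite pair. Define $N,D_0,q^\circ,m_0$ as before, using the sets $S\in\mathcal S$, and put $z=1_N+q1_{D_0}$. Call a face heavy if $z_T>\delta(\delta/M)^{r-|T|}$. Let $K$ be the set of points with no heavy face, and take $a=q^\circ1_K$ and $\beta=0$.

If $x_S$ has a heavy subface, case (i) of Lemma 3.2 holds. Otherwise (2.1) gives $\mu(K^c\mid x_S)\le C\delta/M$, and $q^\circ\le2M$ gives $|a_S-p_S|\le C\delta$. So case (ii) holds. Markov's inequality and $q^\circ_T\le2B$ bound both $\mu(K^c)$ and $\int(q-a)$ by $C'M^rm_0$. Lemma 3.2 and (3.2) give the inequality, and uniqueness follows as in Theorem 3.1. $\square$

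Under the assumptions of Theorem 3.1, inequality (3.1) turns accuracy of marginals into accuracy of the joint density, with no control on the components of $q$. If $r\le4$, letting $M\to\infty$ gives $h(p,q)\le C\varepsilon$. For any order, $q\le M$ gives $h(p,q)\le CM^{\kappa(r)/2}\varepsilon$. The linear dependence on $\varepsilon$ cannot be improved, since $h(p_S,q_S)\le h(p,q)$.

For $r\ge5$ and $d\ge r+2$, Theorems 3.1 and 3.2 place the critical integrability exponent for uniqueness between $\lfloor(r+1)/3\rfloor$ and $\lfloor(r-1)/2\rfloor$. It equals $2$ for $r=5,6$ and $3$ for $r=8$, and uniqueness holds at these endpoints. We have not determined it for $r=7$ or $r\ge9$, and the construction does not cover $d=r+1$. The density $p$ in Theorem 3.2 has bounded measurable components, and we do not know whether it can be taken smooth. The maximality theorem of Lin & Jeon (2004, Theorem 3.2) is neither used nor extended here.
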